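\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{times}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\phi}{\varphi}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\void}{\mathit{void}}

\begin{document}

\title{How Much Imperfect Information\\ Does Navigability Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deuser and Naumov gave six axioms for restricted navigability by an agent without memory and proved them complete for any finite set of views. With $n$ views, their countermodels can have on the order of $4^n$ rooms that look alike.

This article determines how many such rooms are needed. For $n\ge 2$, the axioms are complete for possibly nondeterministic mazes with at most $k$ rooms per view if and only if $k\ge n-1$. Thus $n(n-1)$ rooms in total always suffice, and we show that $n^2-O(n\log n)$ can be necessary. The axioms remain complete for deterministic mazes, but the worst-case number of rooms becomes $2^{\Theta(n)}$. Completeness for single formulae also extends to infinite sets of views. The number of instructions is unrestricted throughout.
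\end{abstract}

\section{Introduction}

A robot that keeps no record of its past must act in the same way in all rooms that look the same. As a result, it may be able to perform each of two tasks and yet have no single program that performs both. This article asks how many look-alike rooms a maze needs in order to display any consistent pattern of such conflicts.

Consider a maze $T_0$ with six offices $a_1,\dots,a_6$, an exit $c$, and four corridors. The agent recognizes each office and the exit, but all corridors present the same \emph{view} $z$. Each office is assigned its own pair of corridors. Instruction $i$ takes the agent from office $a_i$ to one of the two corridors of that office, and she does not control which one. From either of these two corridors, instruction $i$ takes her to the exit. There are no other transitions.

\subsection{Restricted Navigability}

An \emph{amnesic strategy} assigns an instruction to each view. Following Deuser and Naumov~\cite{dn17}, we write $A\rhd_B C$ if some amnesic strategy is guaranteed to bring the agent from any room with a view in $A$ to a room with a view in $C$, while she sees only views in $B$ before arriving.

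In maze $T_0$, statement $\{a_i\}\rhd_{\{a_i,z\}}\{c\}$ holds for each $i$. However, no strategy serves two offices at once: two offices lead to at least three corridors, and each instruction works in only two. Thus four corridors are enough to put six tasks in pairwise conflict.

The main theorem of~\cite{dn17} says that, for a finite set of views, six axioms capture all universal properties of this relation. Call the largest number of rooms with the same view the \emph{width} of a maze. The canonical maze of~\cite{dn17} contains a copy of each nonempty view for each instruction. With $n$ views, its width can be of order $4^n$. Maze $T_0$ suggests that different instructions can share rooms. The difficulty is that shared rooms may let the agent begin one task and finish another, which creates unwanted strategies.

\subsection{Main Results}

We keep the language, the semantics, and the axioms of~\cite{dn17}. For a finite set of $n\ge2$ views, we prove the following.
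\begin{enumerate}
\item The axioms are complete for mazes of width at most $k$ \emph{if and only if} $k\ge n-1$. In that case they are strongly complete (Theorems~\ref{completeness} and~\ref{threshold}).
\item Every consistent set of formulae holds in a maze with at most $n(n-1)$ rooms, and some consistent formula requires $n^2-O(n\log n)$ rooms (Theorems~\ref{completeness} and~\ref{total}).
\item The axioms are strongly complete for deterministic mazes. Here $n^62^n$ rooms suffice, and width $3^{\lfloor (n-1)/3\rfloor}$ can be necessary (Theorem~\ref{deterministic}).
\end{enumerate}
We also remove the finiteness assumption from the completeness theorem of~\cite{dn17}. Let
$$
\sigma(m)=\min\Big\{d\ge 2\;\Big|\;\binom{d}{\lfloor d/2\rfloor}\ge m\Big\},
$$
so that $\sigma(m)=(1+o(1))\log_2 m$.
\begin{enumerate}
\item[4.] Over any set of views, a consistent formula in which at most $m$ distinct atoms occur positively holds in a maze of width at most $\sigma(m)$. This is optimal if $m\ge 2$ and there are at least $m+2$ views (Theorem~\ref{arbitrary}).
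\end{enumerate}
As in~\cite{dn17}, mazes may be nondeterministic unless stated otherwise. All bounds concern rooms. The number of instructions can be exponential in $n$.

The rooms of our optimal maze are ordered pairs of distinct views. Each instruction ranks some of the rooms by height and moves the agent either downwards or to her goal. The rankings are chosen so that an illegitimate mixture of instructions exposes the agent to a dead end or a cycle.

\subsection{Literature Review}

The closest work is~\cite{dn17}. Besides the logical system and its soundness, we take from it the elimination of empty views, the use of disjoint triples as instructions, and the idea of growing the goal set one instruction at a time. Sections~\ref{charts} and~\ref{valid} adapt these ingredients. The maze on pairs of views, its analysis, and the lower bounds are, to our knowledge, new.

Deuser and Naumov also axiomatized navigability without intermediate constraints~\cite{dn18}. For agents with perfect recall, their canonical model has width one. Their later work~\cite{dn20} treats agents with bounded recall. Li and Wang~\cite{lw17} axiomatized knowing how with intermediate constraints for plans that are fixed sequences of instructions.

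Polynomial-size model properties are known for knowing how under the uncertainty-based semantics~\cite{afsv21} and over linear plans~\cite{abcdf26}. These results concern other notions of plan, and their bounds depend on the length of the formula. Our bound $n(n-1)$ depends only on the number of views, although there are $8^n$ atoms.

A maze that satisfies exactly the consequences of a given set of atoms is an analogue of an Armstrong relation in database theory. Such relations can require exponentially many rows in the number of attributes~\cite{bdfs84}. Our lower bounds for nondeterministic mazes use Sperner's theorem~\cite{s28}. Our deterministic maze uses the folklore device of hiding the choices of the environment in the initial state.

\subsection{Article Outline}

Sections~\ref{syntax}--\ref{soundness} recall the logical system and its basic properties. Section~\ref{completeness section} proves completeness for width $n-1$, and Section~\ref{optimality} gives the lower bounds. Section~\ref{arbitrary section} treats arbitrary sets of views, and Section~\ref{deterministic section} treats deterministic systems. Section~\ref{conclusion} lists what remains open.

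\section{Syntax}\label{syntax}

Fix a set $V$ of views. We assume that $V$ is finite only where we say so.

\begin{definition}
An atom is an expression $A\rhd_B C$, where $A,B,C\subseteq V$. Formulae are built from atoms using $\neg$ and $\to$.
\end{definition}

Conjunction is defined as usual. An occurrence of an atom is \emph{positive} if the total number of negations and of antecedents of implications in whose scope it lies is even. We abbreviate $Z\rhd_\varnothing\varnothing$ as $\void(Z)$.

\section{Semantics}

\begin{definition}
An epistemic transition system, or simply a system, consists of a set $S$ of states, an observation function $o:S\to V$, a nonempty set $I$ of instructions, and a relation ${\to_i}\subseteq S\times S$ for each $i\in I$.
\end{definition}

The \emph{class} of a view $v$ is the set $o^{-1}(v)$, which may be empty. The \emph{width} of a system is the supremum of the sizes of its classes. A system is \emph{deterministic} if each relation $\to_i$ is a total function.

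A \emph{strategy} is a function $s:V\to I$. State $w'$ is an \emph{$s$-successor} of state $w$ if $w\to_{s(o(w))}w'$. An \emph{$s$-path} is a nonempty sequence of states in which each state after the first is an $s$-successor of the previous one. It is \emph{maximal} if it is infinite or its last state has no $s$-successor. Every $s$-path extends to a maximal one.

\begin{definition}
$\Win_s(B,C)$ is the set of states $w_0$ such that, for each maximal $s$-path $w_0,w_1,\dots$, there is $j$ with $o(w_j)\in C$ and $o(w_i)\in B$ for all $i<j$.
\end{definition}

\begin{definition}
$T\vDash A\rhd_B C$ if $o^{-1}(A)\subseteq \Win_s(B,C)$ for some strategy $s$, which is called a witness of the atom. Boolean connectives have their classical meaning.
\end{definition}

This is the semantics of~\cite{dn17} in different notation.

\begin{lemma}\label{win}
\begin{enumerate}
\item If $w\in \Win_s(B,C)$ and $o(w)\notin C$, then $o(w)\in B$, state $w$ has an $s$-successor, and all its $s$-successors are in $\Win_s(B,C)$.
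\item If strategies $s$ and $s'$ agree on $B$, then $\Win_s(B,C)=\Win_{s'}(B,C)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 is immediate from the definition. For item 2, consider a maximal $s'$-path that starts in $\Win_s(B,C)$. By item 1 and induction, until it meets a view in $C$ it is an $s$-path inside $\Win_s(B,C)$, its views are in $B$, and it cannot end. It cannot avoid $C$ forever, because it would then be a maximal $s$-path. Thus $\Win_s(B,C)\subseteq\Win_{s'}(B,C)$. The other inclusion is symmetric.
\end{proof}

\section{Axioms}

The logical system of~\cite{dn17} consists of the propositional tautologies, Modus Ponens, and the following axioms:
\begin{enumerate}
\item Reflexivity: $A\rhd_B C$, where $A\subseteq C$,
\item Augmentation: $A\rhd_B C\to (A\cup D)\rhd_B(C\cup D)$,
\item Transitivity: $A\rhd_B C\to(C\rhd_D E\to A\rhd_{B\cup D}E)$, where $B\cap D=\varnothing$,
\item Early Bird: $A\rhd_B C\to A\rhd_{B\setminus C}C$,
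\item Trivial Path: $A\rhd_\varnothing B\to\void(A\setminus B)$,
\item Path to Nowhere: $A\rhd_B\varnothing\to\void(A)$.
\end{enumerate}
Provability from a set $X$ of hypotheses is denoted by $X\vdash\phi$. The axioms are \emph{complete} for a class of systems if each formula true in all these systems is provable. Equivalently, each consistent formula has a model in the class. They are \emph{strongly complete} if each consistent set of formulae has a model in the class.

\section{Examples of Derivations}

The next two lemmas collect derivations that appear, in slightly different form, in~\cite{dn17}.

\begin{lemma}\label{mono}
$\vdash A\rhd_B C\to A'\rhd_{B'}C'$, where $A'\subseteq A$, $B\subseteq B'$, and $C\subseteq C'$.
\end{lemma}
\begin{proof}
Reflexivity gives $A'\rhd_{B'\setminus B}A$ and $C\rhd_\varnothing C'$. Apply Transitivity twice.
\end{proof}

\begin{lemma}\label{void}
The following formulae are provable:
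\begin{enumerate}
\item $\void(Z)\to(\void(Z')\to\void(Z\cup Z'))$,
\item $A\rhd_B C\to\void(A\setminus(B\cup C))$,
\item $A\rhd_B C\to(\void(C)\to\void(A))$.
\end{enumerate}
\end{lemma}
\begin{proof}
For item 1, Augmentation turns $\void(Z)$ into $(Z\cup Z')\rhd_\varnothing Z'$, and Transitivity applies. For item 2, Lemma~\ref{mono} gives $A\rhd_B(B\cup C)$, Early Bird gives $A\rhd_\varnothing(B\cup C)$, and Trivial Path applies. For item 3, Transitivity gives $A\rhd_B\varnothing$, and Path to Nowhere applies.
\end{proof}

\section{Soundness}\label{soundness}

We recall the soundness argument of~\cite{dn17} to confirm that it applies to any set $V$.

\begin{theorem}[Deuser and Naumov]\label{sound}
If $X\vdash\phi$, then $\phi$ holds in every model of $X$.
\end{theorem}
\begin{proof}
Reflexivity and Augmentation are sound because $o^{-1}(C)\subseteq\Win_s(B,C)\subseteq\Win_s(B,C\cup D)$. For Early Bird, consider the first visit of a path to $C$. Trivial Path and Path to Nowhere are sound because $\Win_s(\varnothing,B)=o^{-1}(B)$ and $\Win_s(B,\varnothing)=\varnothing$. For Transitivity, follow a witness of the first premise on $B$ and a witness of the second premise elsewhere. Since $B\cap D=\varnothing$, this strategy witnesses both premises by Lemma~\ref{win}. Hence it witnesses the conclusion.
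\end{proof}

\section{Completeness}\label{completeness section}

We first reduce completeness to a combinatorial requirement on a system. We then meet this requirement with a system whose states are pairs of views.

\subsection{Charts and Itineraries}\label{charts}

\begin{definition}
A leg over a set $U\subseteq V$ is a triple $t=(A_t,B_t,C_t)$ of pairwise disjoint subsets of $U$ such that $A_t$ and $C_t$ are nonempty. A chart is a pair $(U,L)$, where $L$ is a finite set of legs over $U$.
\end{definition}

Leg $t$ represents the atom $A_t\rhd_{A_t\cup B_t}C_t$. An itinerary chains legs together, working backwards from the goal.

\begin{definition}
Let $(U,L)$ be a chart and $F,G\subseteq V$. For a sequence $t_1,\dots,t_\ell\in L$, where $\ell\ge0$, define
$$
G_0=G,\qquad G_j=G_{j-1}\cup A_{t_j},\qquad D_j=(A_{t_j}\cup B_{t_j})\setminus G_{j-1}.
$$
The sequence is an itinerary for $(F,G)$ if
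\begin{enumerate}
\item $C_{t_j}\subseteq G_{j-1}$ and $A_{t_j}\nsubseteq G_{j-1}$ for each $j$, and
\item $D_1,\dots,D_\ell$ are pairwise disjoint subsets of $F$.
\end{enumerate}
Its final set is $G_\ell$. It covers a set $E$ if $E\cap U\subseteq G_\ell$.
\end{definition}

\begin{definition}
A system $T$ realizes a chart $(U,L)$ if
\begin{enumerate}
\item[(R1)] all states of $T$ have views in $U$,
\item[(R2)] $T\vDash A_t\rhd_{A_t\cup B_t}C_t$ for each $t\in L$,
\item[(R3)] whenever $T\vDash E\rhd_F G$, some itinerary for $(F,G)$ covers $E$.
\end{enumerate}
\end{definition}

All realizations that we construct use the instruction set $L\cup\{\iota\}$. Here $\iota$ is an idle instruction, for which we put $A_\iota=B_\iota=C_\iota=\varnothing$. The next lemma is the tool for verifying (R3).

\begin{lemma}\label{obstruction}
For any chart $(U,L)$, any $F,G\subseteq V$, and any $s:V\to L\cup\{\iota\}$, there is an itinerary for $(F,G)$ whose final set $G_*$ has the following property. For each $t\in L$ with $A_t\nsubseteq G_*$, some view $x\in U\setminus G_*$ satisfies one of these conditions:
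\begin{enumerate}
\item[(a)] $x\in C_t$,
\item[(b)] $x\in(A_t\cup B_t)\setminus F$,
\item[(c)] $x\in B_t$ and $A_{s(x)}\ne A_t$,
\item[(d)] $x\in A_t$ and $A_{s(x)}\subsetneq G_*\cap U$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an itinerary \emph{compatible} if $A_{s(x)}=A_{t_j}$ for each $j$ and each $x\in B_{t_j}\setminus G_{j-1}$. The empty itinerary is compatible, and no itinerary repeats a leg. Thus there is a longest compatible itinerary. Let $G_*$ be its final set.

Suppose that $A_t\nsubseteq G_*$ and that no $x\in U\setminus G_*$ satisfies (a), (b), or (c). Appending $t$ does not give a compatible itinerary, and the only requirement that can fail is disjointness. Hence some $x\in(A_t\cup B_t)\setminus G_*$ lies in some $D_j$.

Since $A_{t_j}\subseteq G_*$, we have $x\in B_{t_j}\setminus G_{j-1}$. Thus $A_{s(x)}=A_{t_j}$. This is a proper subset of $G_*\cap U$, because it is disjoint from the nonempty set $C_{t_j}\subseteq G_*\cap U$. In particular, $A_{s(x)}\ne A_t$. As (c) fails, $x\in A_t$. Therefore (d) holds.
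\end{proof}

\subsection{Valid Views and Instructions}\label{valid}

\begin{lemma}\label{chart}
For each finite set $H$ of atoms there is a chart $(U,L)$ with $|L|\le|H|$ such that every system realizing it satisfies exactly the atoms provable from $H$.
\end{lemma}
\begin{proof}
Start with $N=\varnothing$ and apply the following operations for as long as one of them enlarges $N$. For an atom $A\rhd_B C\in H$, add the elements of $A\setminus(B\cup C)$ to $N$, or, if $C\subseteq N$, add the elements of $A$ to $N$. The process stops within $2|H|$ steps. By Lemmas~\ref{mono} and~\ref{void}, we have $H\vdash\void(N)$. Let $U=V\setminus N$.

For each atom $A\rhd_B C\in H$, put
$$
A'=A\setminus(C\cup N),\qquad B'=B\setminus(A\cup C\cup N),\qquad C'=C\setminus N.
$$
Closure under the first operation gives $A'\subseteq B$, so $A'\cup B'=B\setminus(C\cup N)$. Closure under the second shows that $A'\ne\varnothing$ implies $C'\ne\varnothing$. Let $L$ consist of the triples $(A',B',C')$ with $A'\ne\varnothing$. These triples are legs over $U$. Suppose that $T$ realizes $(U,L)$.

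\emph{Provability implies satisfiability.} By Theorem~\ref{sound}, it suffices to show that $T$ satisfies each atom $A\rhd_B C\in H$. By (R1), a state with a view in $A$ has a view in $A'\cup C$. If $A'=\varnothing$, then any strategy is a witness. Otherwise the witness given by (R2) works, because $A'\cup B'\subseteq B$ and $C'\subseteq C$.

\emph{Satisfiability implies provability.} For an atom $A\rhd_B C\in H$, Lemma~\ref{mono} and Early Bird give $H\vdash A'\rhd_{A'\cup B'}(C\cup N)$. Augmenting $\void(N)$ by $C'$ gives $H\vdash(C\cup N)\rhd_\varnothing C'$. Thus, by Transitivity,
\begin{equation}\label{leg provable}
H\vdash A_t\rhd_{A_t\cup B_t}C_t\quad\mbox{for each }t\in L.
\end{equation}

Let $T\vDash E\rhd_F G$. By (R3), some itinerary $t_1,\dots,t_\ell$ for $(F,G)$ covers $E$. Augment~(\ref{leg provable}) for $t_j$ by $G_{j-1}$ and apply Early Bird to get $H\vdash G_j\rhd_{D_j}G_{j-1}$. The sets $D_j$ are pairwise disjoint, so Reflexivity and Transitivity give $H\vdash G_\ell\rhd_{D_1\cup\dots\cup D_\ell}G$. Augmenting $\void(N)$ gives $H\vdash(N\cup G_\ell)\rhd_\varnothing G_\ell$. Finally, $E\subseteq N\cup G_\ell$ and each $D_j\subseteq F$. Therefore $H\vdash E\rhd_F G$ by Transitivity and Lemma~\ref{mono}.
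\end{proof}

\subsection{States and Observation Function}

Until the end of Section~\ref{winning}, fix a chart $(U,L)$ in which $U$ is finite and $d=|U|-1\ge1$. We define the \emph{pair system} $T(U,L)$.

\begin{definition}
$S=\{(v,r)\in U\times U\mid v\ne r\}$ and $o(v,r)=v$.
\end{definition}

We call $r$ the \emph{tag} of state $(v,r)$. The class of each view in $U$ has $d$ states.

\subsection{Transitions}

For each leg $t$, fix a view $c_t\in C_t$. Also fix an enumeration of $U$ that begins with $c_t$, continues with all elements of $A_t$, and ends with the remaining views. We call it the \emph{list} of $t$. Positions in a list are counted from $1$.

\begin{definition}
The $t$-height $h_t(v,r)$ of a state is defined as follows:
\begin{enumerate}
\item if $v\in A_t$, it is the position of $r$ in the list of $t$ after $v$ is deleted from that list,
\item if $v\in B_t$ and $r\in A_t$, it is $|A_t|-\frac12$.
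\end{enumerate}
Other states have no $t$-height. No state has an $\iota$-height.
\end{definition}

\begin{definition}
$w\to_t w'$ if $w$ has a $t$-height and either $o(w')\in C_t$ or $w'$ has a smaller $t$-height than $w$.
\end{definition}

For example, let $U=\{a,a',b,c\}$ and $t=(\{a,a'\},\{b\},\{c\})$, with list $c,a,a',b$. The heights are shown in Table~\ref{heights}. State $(b,c)$ has no height, so it is a dead end for instruction $t$.

\begin{table}[ht]
\centering
\begin{tabular}{c|l}
height & states\\ \hline
$3$ & $(a,b)$, $(a',b)$\\
$2$ & $(a,a')$, $(a',a)$\\
$3/2$ & $(b,a)$, $(b,a')$\\
$1$ & $(a,c)$, $(a',c)$
\end{tabular}
\caption{Heights for the leg $(\{a,a'\},\{b\},\{c\})$.}\label{heights}
\end{table}

\begin{lemma}\label{height}
Let $t\in L$, $v\in A_t$, and $k=|A_t|$. Then $k\le d$ and the following hold.
\begin{enumerate}
\item The states of class $v$ have $t$-heights $1,\dots,d$, each exactly once, and $h_t(v,c_t)=1$. Moreover, $h_t(v,r)\le k$ if and only if $r\in A_t\cup\{c_t\}$.
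\item Let $x\in B_t\cup C_t$. Each state of class $v$ with $t$-height at least $k$ has $t$-transitions to all $k$ states in $\{x\}\times A_t$. In particular, any $k$ distinct states of class $v$ include a state with this property.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $k\le d$ because $c_t\notin A_t$. After $v$ is deleted, the list of $t$ has $d$ entries. It starts with $c_t$, followed by the $k-1$ elements of $A_t\setminus\{v\}$. This gives item 1. For item 2, a state in $\{x\}\times A_t$ either has its view in $C_t$ or has $t$-height $k-\frac12$. The last claim holds because only $k-1$ states of class $v$ have $t$-height below $k$.
\end{proof}

\begin{lemma}\label{r2}
$T(U,L)$ satisfies (R1) and (R2).
\end{lemma}
\begin{proof}
Condition (R1) is clear. For (R2), use instruction $t$ at every view. Each state with a view in $A_t$ has a $t$-height. Each state with a $t$-height has its view in $A_t\cup B_t$ and has a successor in the class of $c_t$. Until a view in $C_t$ is reached, the height strictly decreases, which can happen only finitely many times.
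\end{proof}

\subsection{Winning Strategies Yield Itineraries}\label{winning}

Fix a strategy $s$ in $T(U,L)$ and sets $F,G\subseteq V$. Let $G_*\supseteq G$ be given by Lemma~\ref{obstruction}. We say that $w$ \emph{leads to} $w'$ if $w'$ is an $s$-successor of $w$. Our goal is to find a state outside $\Win_s(F,G)$ in the class of each view in $U\setminus G_*$.

\begin{definition}
\begin{enumerate}
\item A view $v$ is live if $v\in F\setminus G_*$ and $v\in A_{s(v)}$.
\item A state $w$ is open if its view $v$ is live and $h_{s(v)}(w)\ge\min(|A_{s(v)}|+1,\,d)$.
\item A state $q$ is fatal if $o(q)\notin G$ and one of the following holds: $o(q)\notin F$; state $q$ has no $s$-successor; or $q$ leads to a state $p$ with $o(p)\notin G$ that leads back to $q$.
\item A live view is terminal if there is a fatal state to which all open states of its class lead.
\end{enumerate}
\end{definition}

Fatal states are not in $\Win_s(F,G)$. The class of a live view $v$ contains an open state, namely its state of height $d$. Every open state of this class has $s(v)$-height at least $|A_{s(v)}|$, so item 2 of Lemma~\ref{height} applies to it.

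\begin{lemma}\label{not live}
If $x\in U\setminus G_*$ is not live, then its class contains a fatal state.
\end{lemma}
\begin{proof}
If $x\notin F$, then any state of the class is fatal. Otherwise $x\notin A_u$, where $u=s(x)$. If $x\in B_u$, then $(x,c_u)$ has no $u$-height. If $x\notin B_u$, then no state of the class has a $u$-height. A state of class $x$ without a $u$-height has no $s$-successor.
\end{proof}

\begin{lemma}\label{step}
Let $v$ be live and not terminal, let $t=s(v)$, and let $x\in B_t\cup C_t$ be live. Then every open state of class $v$ leads to $(x,v)$, and $(x,v)$ is open.
\end{lemma}
\begin{proof}
Put $k=|A_t|$, $u=s(x)$, and $M=\{x\}\times A_t$. By Lemma~\ref{height}, every open state of class $v$ leads to every state of $M$, including $(x,v)$.

Suppose that $(x,v)$ is not open. Then $h_u(x,v)\le|A_u|$, so $v\in A_u\cup\{c_u\}$ by Lemma~\ref{height}. Since $x\in A_u$, the $k$ states of $M$ have distinct positive integer $u$-heights. Let $q$ be the highest of them, so that $h_u(q)\ge k$. We show that $q$ leads to a state of class $v$ that leads back to $q$. This makes $q$ fatal and $v$ terminal, which is a contradiction.

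\emph{Case I:} $v=c_u$. Then $q$ leads to all states of class $v$, including an open one.

\emph{Case II:} $v\in A_u$ and $h_u(q)>k$. Then $q$ leads to the $k$ states of class $v$ with $u$-heights $1,\dots,k$. One of them leads back to $q$ by item 2 of Lemma~\ref{height}.

\emph{Case III:} $v\in A_u$ and $h_u(q)=k$. Then $A_t$ consists of the first $k$ entries of the list of $u$ with $x$ deleted. This has two consequences. First, $A_t$ contains both $c_u$ and $v\ne c_u$, so $k\ge2$. Second, the first $k$ entries of the full list of $u$ lie in $A_t\cup\{x\}$.

State $q$ leads to the $k-1\ge1$ states of class $v$ with $u$-heights $1,\dots,k-1$. If $x\in C_t$, then each of them leads back to $q$. Assume that $x\in B_t$. The tags of these $k-1$ states are among the first $k$ entries of the list of $u$. Hence they lie in $A_t\cup\{x\}$ and differ from $c_t$. The $t$-heights of these states are therefore $k-1$ distinct integers, each at least $2$. One of them is at least $k$, and the corresponding state leads back to $q$ by Lemma~\ref{height}.
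\end{proof}

\begin{lemma}\label{next}
Let $v$ be live and not terminal, and let $t=s(v)$. Then $B_t\cup C_t$ contains a live view.
\end{lemma}
\begin{proof}
Suppose not, and put $k=|A_t|$. Since $v\in A_t\setminus G_*$, Lemma~\ref{obstruction} provides a view $x\in U\setminus G_*$ that satisfies one of (a)--(d). Let $u=s(x)$. In each case we find a fatal state to which all open states of class $v$ lead. This contradicts the assumption that $v$ is not terminal.

\emph{Case (a):} $x\in C_t$. Then $x$ is not live, so its class contains a fatal state by Lemma~\ref{not live}. All states of class $v$ lead to that state.

\emph{Case (b):} $x\in(A_t\cup B_t)\setminus F$. All states of class $x$ are fatal, and $x\ne v$. If $x\in B_t$, take $(x,v)$. If $x\in A_t$, then $d\ge k\ge2$, so the open states of class $v$ have $t$-height at least $2$. Take $(x,c_t)$, which has $t$-height $1$.

\emph{Case (c):} $x\in B_t$ and $A_u\ne A_t$. By case (b), we may assume that $x\in F$. As $x$ is not live, $x\notin A_u$. All open states of class $v$ lead to all states of $\{x\}\times A_t$. If one of the latter has no $u$-height, it is fatal. Otherwise $x\in B_u$ and $A_t\subsetneq A_u$. Then $v\in A_u$ and $h_u(x,v)=|A_u|-\frac12>k$. Thus $(x,v)$ leads to at least $k$ states of class $v$. One of them leads back to $(x,v)$ by Lemma~\ref{height}, so $(x,v)$ is fatal.

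\emph{Case (d):} $x\in A_t$ and $A_u\subsetneq G_*\cap U$. Choose $g\in(G_*\cap U)\setminus A_u$. None of the views $x,v,g$ is in $A_u$. These views are distinct, because only $g$ is in $G_*$, and $v\in A_{s(v)}$ while $x\notin A_{s(x)}$. States $(x,v)$ and $(x,g)$ have no $u$-height, so both are fatal. Their $t$-heights are distinct integers not exceeding $d$, and $h_t(x,v)\le k$. Hence one of them has $t$-height at most $\min(k,d-1)$. All open states of class $v$ lead to it.
\end{proof}

By Lemma~\ref{next}, each live view $v_0$ starts a sequence $v_0,v_1,\dots$ of live views such that $v_{i+1}\in B_{s(v_i)}\cup C_{s(v_i)}$, which stops at its first terminal view and is infinite if no terminal view occurs. We call such a sequence a \emph{trail}.

\begin{lemma}\label{realizes}
$T(U,L)$ realizes $(U,L)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{r2}, only (R3) remains. Let $s$ witness $E\rhd_F G$, and define $G_*$ as above. It suffices to show that $E\cap U\subseteq G_*$. Suppose that $v_0\in(E\cap U)\setminus G_*$. The class of $v_0$ lies in $\Win_s(F,G)$, so $v_0$ is live by Lemma~\ref{not live}.

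Take a trail $v_0,v_1,\dots$ and an open state $w_0$ of class $v_0$. By Lemma~\ref{step},
$$
w_0,\;(v_1,v_0),\;(v_2,v_1),\;\dots
$$
is an $s$-path of open states. None of its views is in $G$. Either this path is infinite, or its last state leads to a fatal state. By Lemma~\ref{win}, both alternatives contradict $w_0\in\Win_s(F,G)$.
\end{proof}

\subsection{Completeness: The Final Steps}

\begin{theorem}\label{completeness}
Let $V$ be finite and $n=|V|\ge2$. Every consistent set of formulae has a model of width at most $n-1$, and hence with at most $n(n-1)$ states.
\end{theorem}
\begin{proof}
Extend the given set to a maximal consistent set $X$. The set $H$ of atoms in $X$ is finite. Let $(U,L)$ be the chart given for $H$ by Lemma~\ref{chart}.

If $|U|\ge2$, then $T(U,L)$ realizes this chart by Lemma~\ref{realizes}, and its width is $|U|-1$. If $|U|\le1$, then $L=\varnothing$, and the chart is realized by the system with one state for each view in $U$ and no transitions. In either case, by Lemma~\ref{chart}, the system satisfies exactly the atoms in $X$. By induction on formulae, it satisfies exactly the formulae in $X$.
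\end{proof}

\section{Optimality}\label{optimality}

We use \emph{Sperner's theorem}~\cite{s28} together with its equality case. A family of pairwise incomparable subsets of a $d$-element set has at most $\binom{d}{\lfloor d/2\rfloor}$ members. Equality holds only for the family of all subsets of size $\lfloor d/2\rfloor$ and for the family of all subsets of size $\lceil d/2\rceil$.

Suppose that $t$ is a leg with $B_t=\{z\}$ and that a system $T$ satisfies $A_t\rhd_{A_t\cup\{z\}}C_t$. Fix a witness $s_t$ of this atom and define
$$
R_t=o^{-1}(z)\cap\Win_{s_t}(A_t\cup\{z\},C_t).
$$
In maze $T_0$, these sets are the six pairs of corridors.

\begin{lemma}\label{merge}
If $t$ and $u$ are two such legs with the same view $z$ and $R_t\subseteq R_u$, then
$$T\vDash(A_t\cup A_u)\rhd_V\big(C_u\cup(C_t\setminus A_u)\big).$$
\end{lemma}
\begin{proof}
Let $s$ agree with $s_u$ on $A_u\cup\{z\}$ and with $s_t$ elsewhere. By Lemma~\ref{win}, every maximal $s$-path that starts in $o^{-1}(A_u)\cup R_u$ reaches $C_u$.

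Consider a maximal $s$-path whose first view is in $A_t\setminus A_u$. While its views stay in this set, it follows $s_t$. Thus it can neither end there nor remain there forever. By Lemma~\ref{win}, its first state $w$ with a view outside $A_t\setminus A_u$ is in $\Win_{s_t}(A_t\cup\{z\},C_t)$. In particular, $o(w)\in A_t\cup\{z\}\cup C_t$. Hence $o(w)\in A_u$, or $w\in R_t\subseteq R_u$, or $o(w)\in C_t\setminus A_u$. In each case the path reaches the required set.
\end{proof}

In the rest of this section, $V$ is finite and $n=|V|\ge2$. For a chart $(V,L)$, let $\chi_L$ be the conjunction of all atoms and negated atoms that are true in $T(V,L)$. This formula is consistent by Theorem~\ref{sound}. Conditions (R2) and (R3) depend only on which atoms are true. Thus, by Lemma~\ref{realizes}, \emph{every model of $\chi_L$ realizes $(V,L)$}.

\subsection{Width}

\begin{lemma}\label{wide}
There is a chart $(V,L)$ all of whose realizations have width at least $n-1$.
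\end{lemma}
\begin{proof}
If $n=2$, take $L=\varnothing$. By (R3), atom $\void(V)$ is false, so there is at least one state.

If $n=3$, let $V=\{a,z,c\}$ and let $t=(\{a\},\{z\},\{c\})$ be the only leg. By (R3), atoms $\{a\}\rhd_{\{a\}}\{c\}$ and $\{z\}\rhd_V\{c\}$ are false. Strategy $s_t$ would witness the first if $R_t$ were empty, and the second if $R_t$ were the whole class of $z$. Thus this class has at least two states.

Let $n\ge4$. Fix $z\in V$ and put $W=V\setminus\{z\}$, $d=n-2$, and $k=\lfloor d/2\rfloor$. Let $L$ consist of all legs $(A,\{z\},\{c\})$ such that $c\in W$, $A\subseteq W\setminus\{c\}$, and $|A|=k$. Suppose that, in some realization, the class of $z$ has at most $d$ states. Regard this class as a subset of a $d$-element set $K$. Write $R(A,c)\subseteq K$ for the set $R_t$ of the leg $t=(A,\{z\},\{c\})$.

If $z\notin G$, then $z$ belongs to every set $D_j$ of an itinerary for $(V,G)$. Such an itinerary therefore has at most one leg. By (R3), an atom $E\rhd_V G$ with $z\notin G$ can be true only if $|E\setminus G|\le k$. Apply this to the atom given by Lemma~\ref{merge}: inclusion $R(A,c)\subseteq R(A',c')$ implies $|(A\cup A')\setminus\{c'\}|\le k$. Since $|A'|=k$ and $c'\notin A'$,
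\begin{equation}\label{rigid}
R(A,c)\subseteq R(A',c')\quad\mbox{implies}\quad A\subseteq A'\cup\{c'\}.
\end{equation}

For a fixed $c$, statement~(\ref{rigid}) shows that the $\binom dk$ sets $R(A,c)$ are distinct and pairwise incomparable. By Sperner's theorem, they are exactly the subsets of $K$ of some size $\mu(c)\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$.

This size does not depend on $c$. Indeed, suppose that $\mu(c)<\mu(c')$. Then $d$ is odd and $d\ge3$. Choose a $k$-element set $A\subseteq W\setminus\{c,c'\}$. Set $R(A,c)$ has $d-k\ge2$ supersets in $K$ of size $\mu(c')$. Each has the form $R(A',c')$, and~(\ref{rigid}) forces $A'=A$ for all of them. This is a contradiction.

Thus, for $c\ne c'$, each set $R(A,c)$ equals some set $R(A',c')$. Applying~(\ref{rigid}) in both directions gives $A\setminus\{c'\}=A'\setminus\{c\}$. Since $|A|=|A'|$, this means that $A'=A$ if $c'\notin A$, and that $A'=(A\setminus\{c'\})\cup\{c\}$ otherwise.

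Choose distinct views $x,y,e\in W$ and a set $D\subseteq W\setminus\{x,y,e\}$ of size $k-1$. This is possible because $d-2\ge k-1$. Three applications of the last observation give
$$
R(D\cup\{x\},y)=R(D\cup\{x\},e)=R(D\cup\{e\},x)=R(D\cup\{e\},y).
$$
The equality of the first and the last set contradicts~(\ref{rigid}).
\end{proof}

\begin{theorem}\label{threshold}
Let $V$ be finite and $n=|V|\ge2$. The axioms are complete for the systems of width at most $k$ if and only if $k\ge n-1$. In that case they are strongly complete.
\end{theorem}
\begin{proof}
If $k\ge n-1$, apply Theorem~\ref{completeness}. If $k<n-1$, then the consistent formula $\chi_L$ for the chart of Lemma~\ref{wide} has no model of width at most $k$.
\end{proof}

\subsection{Number of States}

Lemma~\ref{wide} makes one class large. At the cost of logarithmically many views, we can make almost all classes large at once.

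\begin{theorem}\label{total}
Let $V$ be finite, $n=|V|$, and $r=n-\sigma(n)\ge3$. There is a consistent formula all of whose models have at least $r(r-1)=n^2-O(n\log n)$ states.
\end{theorem}
\begin{proof}
Split $V$ into a set $Y$ of size $\sigma(n)$ and a set $W$ of size $r$. For the views $z\in W$, choose distinct sets $C^z\subseteq Y$ of size $\lfloor|Y|/2\rfloor$. Let $k=\lfloor(r-1)/2\rfloor$. Let $L$ consist of the legs $(A,\{z\},C^z)$ such that $z\in W$, $A\subseteq W\setminus\{z\}$, and $|A|=k$. Consider a model of $\chi_L$ and a view $z\in W$.

In an itinerary for $(V,C^z)$, we have $G_j\cap Y=C^z$ for all $j$. Hence each of its legs has third component $C^z$ and second component $\{z\}$. As $z$ lies in every $D_j$, there is at most one leg. By (R3), atom $(A\cup A')\rhd_V C^z$ is false for any distinct $k$-element sets $A,A'\subseteq W\setminus\{z\}$.

By Lemma~\ref{merge}, the class of $z$ has $\binom{r-1}{k}$ pairwise incomparable subsets. The numbers $\binom d{\lfloor d/2\rfloor}$ strictly increase for $d\ge1$. Thus, by Sperner's theorem, the class has at least $r-1$ states. It remains to sum over $z\in W$.
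\end{proof}

\section{Arbitrary Sets of Views}\label{arbitrary section}

In this section $V$ may be infinite. The next construction generalizes maze $T_0$. It replaces the partial completion states of~\cite{dn17} by incomparable sets of states.

\begin{lemma}\label{code}
Each chart $(U,L)$ with $|L|\le m$ has a realization of width at most $\sigma(m)$.
\end{lemma}
\begin{proof}
Let $K$ be a set of size $\sigma(m)$. To the distinct members $A$ of $\{A_t\mid t\in L\}$ assign distinct sets $Q(A)\subseteq K$ of size $\lfloor|K|/2\rfloor$. Put $Q(\varnothing)=\varnothing$. None of these sets equals $K$. Also, for a leg $t$ and an instruction $u$, we have $Q(A_t)\nsubseteq Q(A_u)$ unless $A_t=A_u$.

Let $S=U\times K$ and $o(v,r)=v$. Instruction $\iota$ has no transitions. For a leg $t$, let $(v,r)\to_t(x,r')$ in exactly the following two cases:
\begin{enumerate}
\item $v\in A_t$, $r\notin Q(A_t)$, $x\in A_t\cup B_t$, and $r'\in Q(A_t)$,
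\item $v\in A_t\cup B_t$, $r\in Q(A_t)$, and $x\in C_t$.
\end{enumerate}
Condition (R1) is clear. The constant strategy $t$ reaches $C_t$ from $A_t$ through $A_t\cup B_t$ within two steps, so (R2) holds.

For (R3), let $s$ witness $E\rhd_F G$, and take $G_*$ from Lemma~\ref{obstruction}. The set
$$
Z=\{(v,r)\in S\mid v\notin G_*\mbox{ and }r\notin Q(A_{s(v)})\}
$$
meets the class of each view in $U\setminus G_*$. To obtain $E\cap U\subseteq G_*$, it suffices to show that $Z$ is disjoint from $\Win_s(F,G)$.

Suppose that $(v,r)$ belongs to both sets. By Lemma~\ref{win}, it has an $s$-successor. Hence $t=s(v)$ is a leg and $v\in A_t$. Let $x$ be the view given for $t$ by Lemma~\ref{obstruction}. Case (b) is impossible, because $(v,r)$ would have a successor with a view outside $F\cup G$. In case (a), move to a state $(v,r')$ with $r'\in Q(A_t)$, and then to a state of $Z$ in class $x$. In cases (c) and (d) we have $A_{s(x)}\ne A_t$. Choose $r'\in Q(A_t)\setminus Q(A_{s(x)})$ and move to $(x,r')\in Z$.

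By Lemma~\ref{win}, we have reached a state of $Z\cap\Win_s(F,G)$ again, in one or two steps that avoid $G$. Repeating this produces an infinite $s$-path that starts in $\Win_s(F,G)$ and avoids $G$, which is a contradiction.
\end{proof}

\begin{theorem}\label{arbitrary}
Let $V$ be any set. Each consistent formula in which at most $m$ distinct atoms occur positively has a model of width at most $\sigma(m)$. In particular, the axioms are complete over $V$. If $m\ge2$ and $|V|\ge m+2$, then the bound $\sigma(m)$ cannot be lowered.
\end{theorem}
\begin{proof}
Let $X$ be a maximal consistent set that contains the given formula $\phi$. Let $H$ be the set of atoms in $X$ that occur positively in $\phi$. By Lemmas~\ref{chart} and~\ref{code}, some system $T$ of width at most $\sigma(m)$ satisfies all atoms in $H$ and no atom outside $X$.

Thus $T$ and $X$ agree on each atom that occurs positively in $\phi$. Any other atom of $\phi$ occurs only negatively, and it can only change from true in $X$ to false in $T$. Such changes preserve the truth of $\phi$. Therefore $T\vDash\phi$.

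For the lower bound, choose distinct views $a_1,\dots,a_m,z,c$ and consider the formula
$$
\bigwedge_i\{a_i\}\rhd_{\{a_i,z\}}\{c\}\;\wedge\;\bigwedge_{i\ne j}\neg\big(\{a_i,a_j\}\rhd_V\{c\}\big).
$$
It holds in any realization of the chart over $V$ with legs $t_i=(\{a_i\},\{z\},\{c\})$, because an itinerary for $(V,\{c\})$ has at most one leg. Hence it is consistent. In any of its models, the sets $R_{t_1},\dots,R_{t_m}$ are pairwise incomparable by Lemma~\ref{merge}. By Sperner's theorem, the class of $z$ has at least $\sigma(m)$ states.
\end{proof}

Strong completeness fails when $V$ is infinite. The set $\{\void(\{v\})\mid v\in V\}\cup\{\neg\void(V)\}$ has no model, while each of its finite subsets holds in a one-state system.

\section{Deterministic Systems}\label{deterministic section}

To make the pair system deterministic, we attach to each state a hidden label that resolves all choices. Lemma~\ref{step} keeps the labels short: a label needs the set of views on a trail, but not their order.

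\begin{lemma}\label{det upper}
Let $V$ be finite and $n=|V|\ge2$. Each chart $(U,L)$ has a deterministic realization with at most $n^62^n$ states.
\end{lemma}
\begin{proof}
If $|U|\le1$, take one state for each view in $U$, with a loop under $\iota$. Otherwise, let $S$ and $\to_t$ be the states and the transitions of $T(U,L)$. A \emph{label} is a triple $\lambda=(P,q,p)$, where $P\subseteq U$ and $q,p\in S\cup\{\bot\}$. The new states are the pairs $(w,\lambda)$, where $w\in S$, and the view of $(w,\lambda)$ is $o(w)$. Since $|S|+1\le n^2$, there are at most $n^62^n$ of them.

Instruction $t$ takes $(w,\lambda)$ to $(w',\lambda)$, where $w'$ is given by the first applicable rule below. Any remaining choices are fixed once and for all.
\begin{enumerate}
\item If $w$ has no $t$-transition, then $w'=w$.
\item If $w=q$ and $w\to_t p$, then $w'=p$.
\item If $w\to_t q$, then $w'=q$.
\item If $w\to_t(x,o(w))$ for some $x\in P\cap(B_t\cup C_t)$, then $w'$ is such a state.
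\item Otherwise, $w'$ is any state with $w\to_t w'$.
\end{enumerate}
Conditions (R1) and (R2) follow as in Lemma~\ref{r2}, because rule 1 never applies to a state with a $t$-height.

For (R3), fix $s$, $F$, and $G$, and use the terminology of Section~\ref{winning} for $T(U,L)$. Call a new state \emph{losing} if it is outside $\Win_s(F,G)$ in the new system. It suffices to find a losing state with any given view $v_0\in U\setminus G_*$.

Let $q$ be fatal. If $q$ is fatal because it lies on a cycle of length two, let $p$ be the other state of this cycle. Note that $p\ne q$, because $T(U,L)$ has no loops. Otherwise let $p=\bot$. For any $P$, state $(q,(P,q,p))$ is losing: its view is outside $F\cup G$, or it loops by rule 1, or its path alternates between $q$ and $p$ by rules 2 and 3. By Lemma~\ref{not live}, this settles the case where $v_0$ is not live.

If $v_0$ is live, let $P$ be the set of views on a trail from $v_0$. If the trail is finite, let $q$ be a fatal state that shows its last view to be terminal, and choose $p$ as above. If the trail is infinite, let $q=p=\bot$. Start at an open state of class $v_0$ with label $(P,q,p)$.

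Consider an open state $w\ne q$ with a view in $P$. Rules 1 and 2 do not apply to it. If rule 3 applies, then the path moves to $q$. If it does not, then $o(w)$ is a nonterminal view of the trail, and the next view of the trail is in $P$. By Lemma~\ref{step}, rule 4 then applies and gives an open state with a view in $P$. Thus the path either avoids $G$ forever or reaches $q$ before meeting $G$. In both cases its first state is losing.
\end{proof}

\begin{lemma}\label{det lower}
Let $V$ be finite, $n=|V|\ge2$, and $d=\lfloor(n-1)/3\rfloor$. There is a chart $(V,L)$ all of whose deterministic realizations have width at least $3^d$.
\end{lemma}
\begin{proof}
Choose pairwise disjoint sets of views $Y_0=\{a_0\},Y_1,\dots,Y_d$ with $|Y_j|=3$ for $j\ge1$. Let $L$ consist of the legs $(\{a\},\varnothing,Y_{j+1})$, where $j<d$ and $a\in Y_j$. Consider a deterministic realization. By (R2) and item 2 of Lemma~\ref{win}, a single strategy $s$ witnesses all atoms $\{a\}\rhd_{\{a\}}Y_{j+1}$.

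Each state of class $a_0$ starts exactly one maximal $s$-path. After consecutive repetitions are removed, the views on this path begin with $a_0,a_1,\dots,a_d$, where $a_j\in Y_j$. It suffices to show that all $3^d$ such sequences occur.

Fix one of them and let $G=\bigcup_{j\ge1}(Y_j\setminus\{a_j\})$. No set $Y_j$ is contained in $G$, so the only itinerary for $(V,G)$ is the empty one. By (R3), atom $\{a_0\}\rhd_V G$ is false. Hence the $s$-path from some state of class $a_0$ avoids $G$. This path follows the chosen sequence.
\end{proof}

\begin{theorem}\label{deterministic}
Let $V$ be finite and $n=|V|\ge2$. Every consistent set of formulae has a deterministic model with at most $n^62^n$ states. There is a consistent formula all of whose deterministic models have width at least $3^{\lfloor(n-1)/3\rfloor}$.
\end{theorem}
\begin{proof}
For the first claim, repeat the proof of Theorem~\ref{completeness} with the realization from Lemma~\ref{det upper}. For the second, take $\chi_L$ for the chart of Lemma~\ref{det lower}.
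\end{proof}

\section{Conclusion}\label{conclusion}

Over $n\ge2$ views, the axioms of Deuser and Naumov are complete for systems of width at most $n-1$ and for no smaller bound on the width. The least number of states that suffices for all consistent formulae is $(1+o(1))n^2$ in general and $2^{\Theta(n)}$ for deterministic systems. Two quantities are left undetermined: the lower-order term in the first estimate, and the base of the exponential in the second, which lies between $3^{1/3}$ and $2$.

\end{document}
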